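# On the Helpful Bias of Directional Regression With Normal Predictors

Claude

*Autonomous unpublished manuscript*

Directional regression (DR) and sliced average variance estimation (SAVE) target the same subspace, yet DR is often far more accurate. We ask why. We consider normal predictors, a continuous response, a central space of fixed dimension, and $m$ slices of equal size, as $p\to\infty$ with $p/n\to0$. Sampling bias adds $pm/n$ times the sliced inverse regression matrix to the signal of DR, and subtracts it from that of SAVE. For $m\to\infty$, under a compactness condition that every fixed model satisfies, we obtain a necessary and sufficient condition for DR to be consistent. For fixed single-index models, with $m\to\infty$ and $pm/n$ convergent, we obtain exact limiting errors. In the normal linear model, DR is less efficient than SAVE when $pm/n\to0$, but matches least squares when $pm/n$ and the slice size both diverge. When the squared multiple correlation $\lambda$ of that model tends to 0, SAVE needs $n\gg p/\lambda^2$ for every number of slices, whereas the sharp requirement for suitably sliced DR is $n\gg p/\lambda+\sqrt p/\lambda^2$.

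KEY WORDS: Central space; Diverging dimension; Efficiency; Phase transition; Sliced average variance estimation.

## 1. INTRODUCTION

Let $X$ be a $p$-dimensional predictor and $Y$ a response. The central space is the smallest subspace such that $Y$ depends on $X$ only through the projection of $X$ onto it (Cook 1998). Three of its standard estimators are sliced inverse regression (SIR; Li 1991), sliced average variance estimation (SAVE; Cook and Weisberg 1991), and directional regression (DR; Li and Wang 2007). Each divides the sample into $m$ slices according to $Y$ and extracts the leading eigenvectors of a matrix built from slice moments.

Li and Wang (2007, thm. 4) proved that the population matrices of DR and SAVE have the same column space. Their simulations nevertheless favored DR, most clearly for a model with one monotone and one symmetric component. They attributed the difference to efficiency, and suggested that it arises from the way DR combines the first two inverse moments. This raises a question that seems not to have been studied: what exactly is the advantage of DR, and how large can it be?

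The closest earlier work is that of Li and Zhu (2007). For fixed $p$, they showed that the SAVE matrix has a bias of order $m/n$, and they proposed removing it. For SIR, Lin, Zhao, and Liu (2018) identified $p/n\to0$ as the condition for consistency, and Lin, Li, Huang, and Liu (2021) obtained the minimax rate $p/(n\lambda)$ for a single index of strength $\lambda$. For DR, Luo, Xue, Yao, and Yu (2017) proved consistency in a factor model in which the number of factors is $o(n^{1/2})$. Lu and Li (2020) and Mondelli and Montanari (2019) found exact limits for spectral estimators based on a weighted sum of the matrices $X_iX_i^T$ with known covariance. The DR and SAVE matrices are nonlinear in the slice moments and are standardized by the sample covariance, so those results do not apply.

In this article we answer the question for normal predictors. In the linear model, the advantage of DR is not one of first-order efficiency, because that comparison favors SAVE. It comes from a bias that strengthens the signal of DR and weakens that of SAVE. For weak signals, this changes the order of the required sample size, even when each method is given its best number of slices. To our knowledge, neither a necessary and sufficient condition for consistency nor an exact limiting error has been available for DR in growing dimension.

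In Section 2 we identify the two biases. In Section 3 we characterize the consistency of DR. In Section 4 we compare the two methods, first for fixed signals and then for weak ones. The proofs are in the Appendix.

## 2. BIAS OF THE CANDIDATE MATRICES

We observe $n$ independent copies of $(X,Y)$, whose distribution may depend on $n$. The following assumptions are in force throughout.

(A) $X$ is normal with nonsingular covariance, $Y$ has a continuous distribution, and the dimension $q$ of the central space is fixed and known.

(B) The sample is ordered by $Y$ and cut into $m\ge2$ slices of $c\ge2$ observations each, so that $n=mc$. Moreover, $p\to\infty$ and $p/n\to0$.

After a rotation, the standardized predictor is $Z=(U^T,W^T)^T\sim N(0,I_p)$, where $U\in\mathbb R^q$ and $W$ is independent of $(U,Y)$. Slicing uses only ranks, so we may take $Y\sim N(0,1)$. We call the model *fixed* if the distribution of $(U,Y)$ does not depend on $n$. Let

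$$\mu(Y)=E(U|Y),\qquad V(Y)=E(UU^T|Y)-I_q,\qquad B=E[V^2(Y)].$$

The population matrices of SIR, SAVE, and DR vanish outside their leading $q\times q$ blocks, which are

$$M=E[\mu(Y)\mu^T(Y)],\quad S=E[\mathrm{var}(U|Y)-I_q]^2,\quad G=2\{B+M^2+\mathrm{tr}(M)M\}.$$

Standardize the observations by the sample mean and covariance. Let $\bar Z_k$ and $\widehat\Omega_k$ be their first and uncentered second moments in slice $k$. The sample matrices are

$$\widehat M=\frac1m\sum_k\bar Z_k\bar Z_k^T,\qquad \widehat S=\frac1m\sum_k(\widehat\Omega_k-\bar Z_k\bar Z_k^T-I_p)^2,$$

$$\widehat F=\frac2m\sum_k(\widehat\Omega_k-I_p)^2+2\widehat M^2+2\,\mathrm{tr}(\widehat M)\widehat M.$$

The last is the DR estimator (7) of Li and Wang (2007). Each method takes its $q$ leading eigenvectors and undoes the sample standardization.

We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms, and $\ell_j(\cdot)$ for the $j$th largest eigenvalue. The error of an estimator is $d=\|\widehat P-P\|$, where $\widehat P$ and $P$ project onto the estimated and true spaces in the $Z$-scale. Consistency means that $d\to0$ in probability. The key parameter is

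$$\rho=pm/n=p/c.$$

**Theorem 1.** Suppose that the model is fixed, $m\to\infty$, and $\rho\to\rho_0<\infty$. Then, in operator norm,

$$\frac{\widehat F}2=\rho_0I_p+\begin{pmatrix}G/2+\rho_0M&0\\0&0\end{pmatrix}+o_P(1),\qquad
\widehat S=\rho_0I_p+\begin{pmatrix}S-\rho_0M&0\\0&0\end{pmatrix}+o_P(1).$$

The two signs have a simple explanation. Squaring a slice moment matrix inflates it by about $\rho$ times itself. The centered matrices used by SAVE average to $I-M$, so the inflation is smallest in the informative directions. This is the bias found by Li and Zhu (2007), magnified by the dimension. The uncentered matrices used by DR average to $I$, so their inflation is harmless. In addition, $\mathrm{tr}(\widehat M)$ exceeds $\mathrm{tr}(M)$ by about $\rho$, so the last term of $\widehat F$ increases the weight on SIR.

It follows that SAVE is consistent if $S-\rho_0M$ is positive definite, and that $d_{\rm SAVE}\to1$ if this matrix has a negative eigenvalue. For $q=1$ and $\rho_0M>S$, the central space is consistently estimated by the *last* eigenvector of $\widehat S$.

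## 3. CONDITIONS FOR CONSISTENT ESTIMATION

We now allow $\rho$ to diverge, and allow the signals in different directions to vanish at different rates. We restrict only the shapes of the inverse moments.

(C) As $n$ and $\alpha\in\mathbb R^q$ vary, the nonzero functions $\alpha^T\mu(\cdot)$ and $V(\cdot)\alpha$, scaled to unit norm, form relatively compact sets in $L_2(P_Y)$.

This plays the role of the sliced stability condition of Lin et al. (2018). It holds for every fixed model, because the functions then lie in finite-dimensional spaces. Define

$$\Theta=\frac G2+\rho M,\qquad \theta=\ell_q(\Theta),\qquad 
\kappa=\frac{p\sqrt m}{n}+\frac{p^2m}{n^2}+\frac{(pm)^{3/2}}{n^2}.$$

**Theorem 2.** Suppose that (C) holds and $m\to\infty$. Then DR is consistent if and only if $\theta/\kappa\to\infty$. In that case $d_{\rm DR}^2=O_P(\kappa/\theta)$.

The theorem permits as few as two observations per slice. Note that $\kappa=o(\rho)$ when $m\to\infty$. Note also that $\theta$ is bounded if $M$ is singular. This gives the following dichotomy.

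**Corollary 1.** Suppose that the model is fixed, $G$ is nonsingular, and $m\to\infty$.

a. If $M$ is nonsingular, then DR is consistent however fast $m$ grows.

b. If $M$ is singular, then DR is consistent if and only if $p\sqrt m+(pm)^{3/4}=o(n)$. For slices of bounded size, this is the condition $p=o(n^{1/3})$.

SIR is known to tolerate very small slices (Hsing and Carroll 1992; Zhu and Ng 1995). Part a shows that DR shares this tolerance whenever SIR is exhaustive. Part b gives the exact cost of fine slicing when some direction is visible only in the second moments.

## 4. COMPARISON WITH SAVE

### 4.1 Limiting Errors

Let $q=1$, so that $M$, $S$, and $G$ are numbers. For a random variable $h$, let $\mathrm{rv}(h)=\mathrm{var}(h)-\mathrm{cov}^2(h,U)$ be its residual variance after linear regression on $U$. For finite $\rho_0$, put

$$h_{\rm DR}=V(Y)U+(2M+\rho_0)\mu(Y),$$

$$h_{\rm SAVE}=\{\mathrm{var}(U|Y)-1\}\{U-\mu(Y)\}-\rho_0\mu(Y).$$

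**Theorem 3.** Suppose that the model is fixed, $q=1$, $m\to\infty$, $c\to\infty$, and $\rho\to\rho_0\in[0,\infty]$. The following limits hold in probability.

a. If $\rho_0<\infty$ and $G>0$, then
$$\frac np\,d_{\rm DR}^2\to\frac{\mathrm{rv}(h_{\rm DR})+\rho_0}{(G/2+\rho_0M)^2}.$$

b. If $\rho_0=\infty$ and $M>0$, then $(n/p)d_{\rm DR}^2\to(1-M)/M$.

c. If $\rho_0<\infty$, $M<1$, and $S>\rho_0M$, then
$$\frac np\,d_{\rm SAVE}^2\to\frac{\mathrm{rv}(h_{\rm SAVE})+\rho_0(1-M)}{(S-\rho_0M)^2}.$$

When $M=0$, as for a symmetric link, the limits in parts a and c coincide. For a monotone trend, consider the linear model

$$Y=\sqrt\lambda\,U+\sqrt{1-\lambda}\,\epsilon,\qquad 0<\lambda<1, \tag{1}$$

where $\epsilon\sim N(0,1)$ is independent of $X$. Here $\mu(Y)=\sqrt\lambda\,Y$ and $V(Y)=\lambda(Y^2-1)$, so $M=\lambda$, $S=\lambda^2$, and $G/2=4\lambda^2$. Normal moments give

$$\mathrm{rv}(h_{\rm DR})=2\lambda^2+4\lambda^3+\lambda(1-\lambda)(4\lambda+\rho_0)^2,\qquad 
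\mathrm{rv}(h_{\rm SAVE})=\lambda(1-\lambda)(\lambda-\rho_0)^2.$$

**Corollary 2.** In model (1) with $\lambda$ fixed, suppose that $m\to\infty$ and $\rho\to\rho_0<\infty$. Then, in probability,

$$\frac np\,d_{\rm DR}^2\to\frac{1-\lambda}{\lambda}+\frac{\rho_0+2\lambda^2+4\lambda^3}{\lambda^2(4\lambda+\rho_0)^2},$$

$$\frac np\,d_{\rm SAVE}^2\to\frac{1-\lambda}{\lambda}+\frac{\rho_0(1-\lambda)}{\lambda^2(\lambda-\rho_0)^2}\qquad\text{if }\rho_0<\lambda.$$

If $\rho_0>\lambda$, then $d_{\rm SAVE}\to1$.

The common first term is the limit for least squares. At $\rho_0=0$, SAVE attains it and DR does not. As $\rho_0$ grows the ranking reverses, and by Theorem 3b, DR attains it at $\rho_0=\infty$. Table 1 evaluates the formulas.

*Table 1. Limits of $(n/p)d^2$ in model (1) with $\lambda=1/2$*

| $\rho_0$ | 0 | .05 | .1 | .3 | .4 | 2 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| DR | 2.00 | 2.00 | 2.00 | 1.98 | 1.97 | 1.75 | 1.31 | 1.00 |
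| SAVE | 1.00 | 1.49 | 2.25 | 16.0 | 81.0 | $\infty$ | $\infty$ | |

The two designs in table 1 of Li and Wang (2007) have $\rho=.3$ and $\rho=.4$. Their models differ from (1), but these values lie in a range where the bias can dominate the comparison.

### 4.2 Weak Signals

For a fixed model, SAVE can be protected by taking fewer slices. For weak signals, no choice of $m$ closes the gap.

**Theorem 4.** Consider model (1) with $\lambda\to0$.

a. If DR is consistent for some sequence $m\ge2$, then
$$\frac p\lambda+\frac{\sqrt p}{\lambda^2}=o(n). \tag{2}$$
Conversely, under (2), DR is consistent whenever $c\asymp\sqrt p$.

b. If SAVE is consistent for some sequence $m\ge2$, then
$$\frac p{\lambda^2}=o(n). \tag{3}$$
Conversely, under (3), SAVE is consistent whenever $m\to\infty$ and $pm=o(n\lambda^2)$.

Thus DR saves a factor of order $\min(1/\lambda,\sqrt p)$ in sample size, using a slice size that does not depend on $\lambda$. For $\lambda\ge p^{-1/2}$, condition (2) reduces to $n\lambda/p\to\infty$, which no estimator can improve in the minimax sense (Lin et al. 2021).

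The population eigenvalues of DR and SAVE are both of order $\lambda^2$, so they give no hint of this difference. When $n=O(p/\lambda^2)$ we have $G=O(\kappa)$, and DR can meet the criterion of Theorem 2 only through its bias $\rho M$.

## 5. CONCLUDING REMARKS

Li and Wang's suggestion that DR benefits from its arrangement of the inverse moments is borne out, through a mechanism that is invisible at the population level. Regressing empirical directions produces uncentered second moments, whose bias is isotropic to leading order. It also produces the factor $\mathrm{tr}(\widehat M)$, which moves weight toward SIR as the slices become too small to estimate second moments well.

Our proofs use normality and equal slice sizes. They do not cover $p$ proportional to $n$, and the negative results for SAVE concern its usual form rather than bias-corrected versions.

## APPENDIX: PROOFS

### Reduction and Notation

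Put $r=p-q$, $N=n-q-1$, and

$$\nu=p\sqrt m/n,\qquad \eta=(p+\sqrt{pm})/n.$$

Then $\kappa=\nu+\rho\eta$, $\nu^2=\rho p/n\le\kappa$, $\eta\le2\nu$, and $\eta\to0$. The letter $K$ denotes constants, and $\lesssim$ denotes inequality up to a constant. Unless stated otherwise, inequalities between random quantities hold with probability tending to 1. Subscripts 1 and 2 refer to blocks of sizes $q$ and $r$.

Let $\mathcal D=\{(U_i,Y_i):i\le n\}$. Let $\sqrt n\,u$ be the $n\times q$ matrix of the sample-standardized $U_i$, and put $P_0=\mathbf{11}^T/n+uu^T$ and $R=I_n-P_0$. With $\mathbf W$ the data matrix of the $W_i$, let

$$w=R\mathbf W(\mathbf W^TR\mathbf W)^{-1/2},\qquad O=(u,w),\qquad H=OO^T.$$

Given $\mathcal D$, the matrix $w$ is a uniformly distributed orthonormal $r$-frame in the range of $R$.

The centered data matrix of $Z$ is $\sqrt n\,O\Gamma$, where $\Gamma$ is block upper triangular and $\|\Gamma^T\Gamma-I\|=o_P(1)$. By affine equivariance, both estimators may be computed from $\sqrt n\,O$ and mapped back by $\Gamma^{-1}$. This map preserves $\mathbb R^q\times\{0\}$ and changes $d$ by a factor $1+o_P(1)$, so we ignore it.

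Let $D_k$ be the coordinate projection onto slice $k$, let $\Pi_k$ project onto the indicator vector of that slice, and let $\Pi=\sum_k\Pi_k$. To treat both methods together, set

$$(C_k,c')=(D_k,c)\ \text{ for DR},\qquad (C_k,c')=(D_k-\Pi_k,c-1)\ \text{ for SAVE}.$$

Put $C=\sum_kC_k$ and $\mathcal B(J)=\sum_kC_kJC_k$. Define

$$T=mO^T\mathcal B(H)O,\qquad \Delta=\widehat M-I/c=O^T\Pi O-I/c,\qquad \tau=c'(c'+p+1)/c^2.$$

With the respective versions of $T$,

$$\widehat F/2=T-I+\widehat M^2+\mathrm{tr}(\widehat M)\widehat M,\qquad \widehat S=T-I+2\widehat M. \tag{A.1}$$

Up to multiples of $I$, these equal

$$A=T-\tau I+t\Delta+\Delta^2\ \text{ (DR)},\qquad A=T-\tau I+2\Delta\ \text{ (SAVE)},$$

where $t=(p+2)/c+\mathrm{tr}\Delta$.

The law of large numbers for fourth moments gives $\sum_i(P_0)_{ii}^2\lesssim1/n$. Hence

$$\sum_k\{\mathrm{tr}(D_kP_0)\}^2\lesssim1/m. \tag{A.2}$$

In particular, $\|\mathcal B(P_0)\|_F$, $\|\mathcal B(uu^T)\|_F$, and $\max_k\|D_ku\|^2$ are all $\lesssim m^{-1/2}$. Calculations involving $w$ are conditional on $\mathcal D$, on the event (A.2).

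We use three standard facts, which apply to frames with any number of columns up to $r$.

(F1) For Lipschitz $\phi$ and $s\ge2$,
$$\|\phi(w)-E\phi(w)\|_{L_s}\le K\sqrt{s/n}\,\big\|\,\|\nabla\phi(w)\|_F\big\|_{L_s}.$$
This follows from the logarithmic Sobolev inequality on $SO(N)$ (Meckes 2019, chap. 5) and the moment bound of Aida and Stroock (1994).

(F2) Let $g$ be uniform on the unit sphere in the range of a projection $Q$ of rank at least $n/2$. Let $J$ be symmetric with negative part $J_-$, and let $1\le s=o(n)$. With probability at least $1-Ke^{-s}$,
$$g^TJg\ge\mathrm{tr}(QJ)/\mathrm{tr}\,Q-K(\|J\|_F\sqrt s+\|J_-\|s)/n.$$
To see this, write $g$ as a normalized Gaussian vector and apply lemma 1 of Laurent and Massart (2000). Replacing $J$ by $-J$ gives an upper bound.

(F3) $E(ww^T)=(r/N)R$, and
$$\mathrm{cov}\{(ww^T)_{ij},(ww^T)_{kl}\}=\chi(R_{ik}R_{jl}+R_{il}R_{jk}-2R_{ij}R_{kl}/N),$$
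where $\chi=r(N-r)/\{N(N-1)(N+2)\}$. Thus $\mathrm{var}\{\mathrm{tr}(Jww^T)\}\le2\chi\|J\|_F^2$.

Apply (F1) to $|w^Ty|$ for $y$ in a $1/4$-net of the unit sphere in the range of $C_k$. For $s\ge1$, with probability at least $1-e^{-s}$,

$$\|C_k(ww^T-rR/N)C_k\|\lesssim\{\sqrt{p(c+s)}+c+s\}/n. \tag{A.3}$$

Similarly, (F2) with $J=\Pi$ and a net in $\mathbb R^r$, together with (F3), gives

$$\|\Delta_{22}\|+|\mathrm{tr}\Delta_{22}|=O_P(\eta),\qquad\|\Delta_{21}\|=O_P(\sqrt{p/n}). \tag{A.4}$$

We also use polarization. Suppose that $J_0$ is a nonrandom positive definite $q\times q$ matrix, and that $\alpha^TJ\alpha=o_P(\alpha^TJ_0\alpha)$ along every nonrandom sequence $\alpha$. Then the same holds uniformly in $\alpha$, as one sees from the columns of $J_0^{-1/2}$ and their pairwise sums. This also applies to $O_P$, and conditionally on $\mathcal D$. For example, by (F3), every $\mathcal D$-measurable $n\times q$ matrix $f$ satisfies

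$$|w^Tf\alpha|^2=\{1+o_P(1)\}(p/n)|Rf\alpha|^2\quad\text{uniformly in }\alpha. \tag{A.5}$$

### Four Lemmas

Let $v_k=mu^TD_ku-I_q$, $\widehat B=m^{-1}\sum_kv_k^2$, $f_1=\sum_kD_kuv_k$, and $\eta'=\min(\eta,1/c)$.

**Lemma 1.**

a. If (C) holds and $m\to\infty$, then
$$\pm\{\Delta_{11}-(1-1/c)M\}\le o_P(1)(M+\eta'I),$$
$$\pm\{\widehat B-(q+1)I/c-(1-1/c)B\}\le o_P(1)(B+\eta'I).$$
For arbitrary $m$, these hold with $O_P(1)$ in place of $o_P(1)$.

b. $f_1^Tf_1\le O_P(1)(\sqrt m\,B+I/c)$.

c. In a fixed model with $m,c\to\infty$, the first two moments of the standardized $U$'s in the slice of observation $i$ approach $\mu(Y_i)$ and $I+V(Y_i)$, in probability, in every empirical $L_s$ norm with $s<\infty$.

*Proof.* Fix a sequence of unit vectors $\alpha$. Let $\phi=\alpha^TU$ or $\phi=(UU^T-I)\alpha$, so that $E|\phi|^2$ is $1$ or $q+1$. Put $\psi=E(\phi|Y)$ and $e=\phi-\psi$. Then $\beta=E|\psi|^2$ is $\alpha^TM\alpha$ or $\alpha^TB\alpha$. Let bars denote slice averages, and let $i\sim j$ denote distinct members of one slice. We have

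$$\frac1m\sum_k|\bar\phi_k|^2=\frac1{nc}\sum_i|\phi_i|^2+\frac1{nc}\sum_{i\sim j}(\psi_i^T\psi_j+2e_i^T\psi_j+e_i^Te_j).$$

Put $\omega=\sqrt m/n$. The first term is $E|\phi|^2/c+O_P(\omega)$.

The $\psi\psi$ term equals $m^{-1}\sum_k|\bar\psi_k|^2-(nc)^{-1}\sum_i|\psi_i|^2$, which is always $O_P(\beta)$. Under (C), the function $\psi/\sqrt\beta$ can be approximated in $L_2$, to any accuracy, from a finite set of functions of bounded variation. For each of these, the within-slice mean square is $O(1/m)$. So this term is $(1-1/c)\beta+o_P(\beta)$ when $m\to\infty$.

Given the responses, the $e_i$ are independent and centered. Let $\sigma_i^2=E(|e_i|^2|Y_i)$. Then $\sum_k(\overline{\sigma^2}_k)^2=O_P(m)$, so $\max_k\overline{\sigma^2}_k=O_P(\sqrt m)$. The $e\psi$ and $ee$ terms therefore have conditional variances $O_P(\beta\omega)$ and $O_P(\omega^2)$.

Sample standardization changes the $\bar\phi_k$ by amounts with mean square $O_P(1/n)$. It therefore changes the left side by $O_P(\sqrt{\beta\omega}+\omega)$. Now $\omega\le\eta'$ always, and $\omega=o(\eta')$ if $m\to\infty$. Part a follows by polarization.

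For part b, let $\pi_k=m\|D_ku\|^2$, so that $|f_1\alpha|^2\le m^{-1}\sum_k\pi_k|v_k\alpha|^2$. By (A.2), $\max_k\pi_k\lesssim\sqrt m$ and $m^{-1}\sum_k\pi_k^2\lesssim1$. Split $v_k\alpha$ into $\bar\psi_k$, $\bar e_k$, and the standardization error. The first and third contribute $O_P(\sqrt m\,\beta+\omega)$. The second contributes $O_P(1/c)$ by the Cauchy–Schwarz inequality, because $m^{-1}\sum_kE|\bar e_k|^4\lesssim c^{-2}$.

The same splitting proves part c for $s=2$. All empirical moments are $O_P(1)$, so interpolation gives the other values of $s$. ∎

**Lemma 2.**

a. $T_{11}=m\sum_k(u^TC_ku)^2+(r/c)u^TCu+O_P(\nu)$.

b. $\|T_{22}-\tau I\|$ is $O_P(\nu+\nu^2)$ for DR, and $O_P(\kappa+|\mathrm{tr}\Delta_{11}|/c)$ for SAVE.

c. For DR, if $\nu\to\infty$ and $m\le p$, then $T_{22}-\tau I\ge-o_P(\nu^2)I$.

*Proof.* a. We must evaluate $mu^T\mathcal B(ww^T)u$. By (F3) and (A.2), its mean is

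$$(mr/N)\{u^TCu-u^T\mathcal B(P_0)u\}=(r/c)u^TCu+O(p/n),$$

and its entries have variance $O(pm/n^2)$.

b. Say that a bound holds *overwhelmingly* if, for each fixed $L$, it holds with probability at least $1-Ke^{-Lp}$, with constants that may depend on $L$.

Fix a unit vector $x\in\mathbb R^r$. Let $g=wx$, and write $ww^T=gg^T+w'w'^T$, where $w'$ is a uniform $(r-1)$-frame. Given $w'$, the vector $g$ is uniform on the unit sphere in the range of $Q=R-w'w'^T$, which has rank $n-p$. Put

$$\gamma=\frac{p-1}n,\quad \Lambda=\mathcal B(H-gg^T)-\gamma C,\quad z_k=|C_kg|^2-\frac{c'}n,\quad h=\sum_kz_k^2.$$

The matrix $\Lambda$ depends only on $w'$. Direct expansion gives

$$x^TT_{22}x-\tau=mg^T\Lambda g+\Big(mh-\frac{2c'}{c^2}\Big)+\frac{p-1+2c'}c\sum_kz_k. \tag{A.6}$$

The sum $\sum_kz_k$ is 0 for DR and $-x^T\Delta_{22}x$ for SAVE. In the latter case, the last term is $O_P(\kappa)$ uniformly in $x$, by (A.4).

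*The first term.* The matrix $\Lambda$ is the sum of $\mathcal B\{w'w'^T-(r-1)R/N\}$ and a nonrandom matrix of Frobenius norm $O(m^{-1/2})$. By (F3), the Frobenius norm of the random part has second moment $O(p/m)$. It is also 2-Lipschitz in $w'$. Thus (F1), and (A.3) with $s=Lp+\log m$, show that overwhelmingly

$$\|\Lambda\|_F\lesssim\sqrt{p/m},\qquad \|\Lambda\|\lesssim m^{-1/2}+p/n. \tag{A.7}$$

By (F2), $mg^T\Lambda g$ is then overwhelmingly within $K(\nu+\nu^2)$ of $m\,\mathrm{tr}(Q\Lambda)/(n-p)$. Since $Q=I-\mathbf{11}^T/n-(H-gg^T)$ and $\mathcal B(\Lambda)=\Lambda$,

$$\mathrm{tr}(Q\Lambda)=(1-\gamma)\mathrm{tr}\Lambda-\|\Lambda\|_F^2-\mathbf 1^T\Lambda\mathbf 1/n.$$

After multiplication by $m/(n-p)$, the last two terms are $O(\nu)$ by (A.7). The trace of $\Lambda$ is 0 for DR and $x^T\Delta_{22}x-\mathrm{tr}\Delta$ for SAVE. In the latter case it contributes at most $K|\mathrm{tr}\Delta_{11}|/c+O_P(\eta)$, uniformly in $x$.

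*The second term.* Apply (F3) to the single column $g$. We have $\sum_k\mathrm{tr}(C_kRC_kR)=mc'+O(1)$ and $\sum_k(Ez_k)^2=O(n^{-2})$. Hence

$$mEh=2c'/c^2+O(1/n).$$

Let $|z|_j=(\sum_k|z_k|^j)^{1/j}$ for $j=2,3$. By (F1), $E|z_k|^j\lesssim(\sqrt c/n)^j$. So $(E|z|_2)^2\lesssim1/n$ and $(E|z|_3)^3\lesssim1/(nm)$. Moreover,

$$\big|\nabla|z|_j\big|^2\le4\max_k|C_kg|^2\le4(1/m+|z|_j).$$

Apply (F1) with $s=2p$ and solve the resulting quadratic inequality. This gives

$$\big\||z|_j\big\|_{L_{2p}}\lesssim E|z|_j+\delta,\qquad \delta=\sqrt{p/(nm)}+p/n.$$

Because $|\nabla h|^2\le16(|z|_2^2/m+|z|_3^3)$, a further application of (F1) yields

$$m\|h-Eh\|_{L_p}\lesssim m\sqrt{p/n}\,\{(nm)^{-1/2}+\delta(1/m+\delta)^{1/2}\}\lesssim\sqrt{pm}/n+m\delta^2\lesssim\nu+\nu^2.$$

By Markov's inequality, the second term of (A.6) is overwhelmingly $O(\nu+\nu^2)$. A union bound over a $1/4$-net of at most $9^r$ vectors $x$ proves part b.

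c. Here $m\to\infty$, $c=o(p)$, and $m^{-1/2}=o(\gamma)$. By (A.2), and (A.3) with $s=2\log m$, we have $\|\mathcal B(H)-\gamma I\|=o_P(\gamma)$. Fix $\varepsilon\in(0,1/4)$, and let $\mathcal G$ be the event that this norm is at most $\varepsilon\gamma$.

For a fixed $x$, let $\mathcal J$ be the set of slices in which the diagonal block of $\Lambda$ has an eigenvalue below $-2\varepsilon\gamma$. Replace those blocks by $-\varepsilon\gamma I_c$ to obtain $\Lambda^*$. This matrix depends only on $w'$, and $\|\Lambda^*_-\|\le2\varepsilon\gamma$.

On $\mathcal G$, we have $\mathcal B(H)-\gamma I\ge\Lambda^*$, and $|D_kg|^2\ge\varepsilon\gamma$ for $k\in\mathcal J$. By the proof of part b, $\sum_k|D_kg|^4=1/m+h\lesssim\gamma^2$ overwhelmingly. When both events occur, $|\mathcal J|\lesssim\varepsilon^{-2}$. Under (A.7), the matrix $\Lambda^*-\Lambda$ then has rank $O(c/\varepsilon^2)$ and Frobenius norm $O(\sqrt{p/m})$. Consequently,

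$$m|\mathrm{tr}\{Q(\Lambda^*-\Lambda)\}|/n\lesssim\varepsilon^{-1}\sqrt{p/n}.$$

Take $L=1+\log(3/\varepsilon)$, and apply (F2) to $\Lambda^*$ conditionally on $w'$. Since $|\tau-m\gamma|\le2$, we obtain on $\mathcal G$, outside an event of probability $Ke^{-Lp}$,

$$x^TT_{22}x-\tau\ge mg^T\Lambda^*g-2\ge-K_\varepsilon\nu-KL\varepsilon\nu^2,$$

where $K$ does not depend on $\varepsilon$. Take a union bound over an $\varepsilon$-net. Passing from the net to the sphere costs at most $2\varepsilon\|T_{22}-\tau I\|=\varepsilon O_P(\nu^2)$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

For a $\mathcal D$-measurable unit vector $\alpha\in\mathbb R^q$, put $a=u\alpha$, $a_k=C_ka$, and

$$\zeta=m\mathcal B(ww^T-rR/N)a,\qquad \xi=w^T\{\zeta-(c'/c)Ca\},\qquad\sigma^2=E(|\zeta|^2|\mathcal D).$$

**Lemma 3.**

a. We have $|\xi|=O_P(\nu)$ and
$$T_{21}\alpha=w^T\{m\mathcal B(uu^T)a+(c'/c+mr/N)Ca\}+\xi+o_P(\nu).$$

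b. $\rho\sum_k|Ra_k|^2\lesssim\sigma^2\lesssim\rho$. If $m\to\infty$, then $\sigma^2=\{1+o(1)\}\rho|Ca|^2(c'+1)/c$.

c. Suppose that $\sigma^2\gtrsim\rho$ and $|RCa|^2=o(m)$. Then every $\mathcal D$-measurable vector $f$ satisfies
$$|w^Tf+\xi|^2=\{1+o_P(1)\}(p/n)(|Rf|^2+\sigma^2).$$

*Proof.* The remainder in part a is $-(mr/N)w^T\mathcal B(P_0)a$, which is $O_P(\nu\sqrt{p/n})$. By (F3),

$$\sigma^2=m^2\chi\sum_k\{\mathrm{tr}(C_kR)|Ra_k|^2+(1-2/N)|C_kRa_k|^2\}. \tag{A.8}$$

Together with (A.2), this proves part b.

Let $g_1,\dots,g_r$ be the columns of $w$. Write $\zeta=\sum_j\zeta_j$, where $\zeta_j=m\mathcal B(g_jg_j^T-R/N)a$. Formula (A.8) for one column gives $E|\zeta_j|^2\lesssim m/n$. Conditioning on $g_2$ then gives $E(g_1^T\zeta_2)^2\lesssim m/n^2$. With $z_k$ defined from $g_1$ as in Lemma 2,

$$g_1^T\zeta_1-(c'/c)g_1^TCa=m\sum_kz_kg_1^Ta_k-(m/N)g_1^T\mathcal B(R)a.$$

The last term has second moment $O(m/n^2)$. The preceding term is odd in $g_1$. Its gradient is $m\sum_k\{z_ka_k+2(g_1^Ta_k)C_kg_1\}$, whose mean squared length is $O(m/n)$. By (F1), it too has second moment $O(m/n^2)$.

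Assume without loss of generality that $f=Rf$. Let $y_j$ be the coordinates of $w^Tf+\xi$, and let $\zeta''=\sum_{j\ge3}\zeta_j$. We have shown that

$$E\{y_j-g_j^T(f+\zeta'')\}^2\lesssim\rho/(pn),\qquad j=1,2. \tag{A.9}$$

Conditioning on $g_3,\dots,g_r$ gives

$$E|w^Tf+\xi|^2=rEy_1^2\le\{1+o(1)\}(p/n)\{|f|^2+\sigma^2+o(\rho)\}. \tag{A.10}$$

Taking $f=0$ completes part a.

For part c, put $\varsigma^2=|f|^2+\sigma^2$. For any unit vector $v\in\mathbb R^n$,

$$\|\nabla(v^T\zeta)\|_F^2\le4m^2\sum_k|C_kv|^2|a_k|^2\|C_kw\|^2\le4m^2\Big(\sum_k|a_k|^4\|C_kw\|^4\Big)^{1/2}.$$

The right side does not depend on $v$, so it also bounds $\|\nabla|\zeta|\|_F^2$. By (A.2) and (A.3), its mean is $O\{m^{3/2}(c+p)/n\}=o(n\rho)$. Hence (F1) shows that $v^T\zeta$ and $|\zeta|$ have variance $o(\rho)$. It follows that

$$|f+\zeta|^2=\varsigma^2\{1+o_P(1)\},\qquad |P_0\zeta|=o_P(\varsigma).$$

Also $|\zeta-\zeta''|=o_P(\varsigma)$. By (A.10) and the assumption on $RCa$,

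$$|w^T(f+\zeta)|\le|w^Tf+\xi|+|w^TCa|=o_P(\varsigma).$$

Therefore the projection of $f+\zeta''$ onto the range of $R-\sum_{j\ge3}g_jg_j^T$ has length $\varsigma\{1+o_P(1)\}$. Conditionally, $(g_1,g_2)$ is a uniform orthonormal pair in that space, whose dimension is $n\{1+o(1)\}$. By (A.9), $\sqrt n(y_1,y_2)/\varsigma$ converges in distribution to $N(0,I_2)$.

The $y_j$ are exchangeable. So for each $L$, the average of $\min(ny_j^2/\varsigma^2,L)$ converges in $L_2$ to $E\min(\chi_1^2,L)$. The average of $ny_j^2/\varsigma^2$ is thus at least $1-o_P(1)$. Its mean is at most $1+o(1)$ by (A.10), so it tends to 1 in probability. ∎

**Lemma 4.** Let $A$ be symmetric, and let $d$ be the distance of its leading $q$-dimensional eigenspace from $\mathbb R^q\times\{0\}$. Let $\alpha$ be a unit eigenvector of $A_{11}$ for its smallest eigenvalue $\ell_*$. Suppose that $|\ell_*|\le b$, $\|A_{22}\|\le b$, and $A\ge-bI$. Then

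$$|A_{21}\alpha|\sqrt{1-d^2}\le2bd.$$

If also $\ell_q(A_{22})\ge0$, then $\ell_*\ge(1-d^2)\ell_q(A_{22})-bd^2$.

*Proof.* Embed $\alpha$ and $z=A_{21}\alpha$ in $\mathbb R^p$, and let $\widehat Q=I-\widehat P$. Then $\widehat Qz=(A-\ell_*I)\widehat Q\alpha$. By interlacing, the eigenvalues of $A$ on the range of $\widehat Q$ lie in $[-b,b]$. Since $|\widehat Q\alpha|\le d$ and $|\widehat Qz|\ge|z|\sqrt{1-d^2}$, the first assertion follows. For the second, expand $\ell_*=\alpha^TA\alpha$ in the eigenvectors of $A$ and use $\ell_q(A)\ge\ell_q(A_{22})$. ∎

### Proof of Theorem 1

Here $c\to\infty$, $\kappa\to0$, and $\tau\to1+\rho_0$. By Lemma 1 and (A.4), $\widehat M$ approaches $\mathrm{diag}(M,0)$ in operator norm, and $\mathrm{tr}\widehat M\to\mathrm{tr}M+\rho_0$.

By Lemma 2b, $T_{22}=(1+\rho_0)I+o_P(1)$. The vector in braces in Lemma 3a has length $O_P(1)$, because empirical sixth moments are $O_P(1)$. Hence $T_{21}=o_P(1)$.

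By Lemmas 1c and 2a, $T_{11}$ tends to $I+B+\rho_0I$ for DR, and to $S+I-2M+\rho_0(I-M)$ for SAVE. Substitute these limits in (A.1). ∎

### Proof of Theorem 2

For DR, Lemmas 2 and 3 and (A.4) give, for any sequence $m$,

$$A_{11}=\widehat B-(q+1)I/c+t\Delta_{11}+\Delta_{11}^2+O_P(\nu),\qquad\|A_{22}\|=O_P(\kappa), \tag{A.11}$$

$$A_{21}\alpha=w^T(f_1+f_2)\alpha+\xi+o_P(\nu), \tag{A.12}$$

where

$$f_2=\Pi u\big[\{(r+1)/c+\mathrm{tr}\widehat M_{11}\}I+\widehat M_{11}\big].$$

The matrix in square brackets is $(t-\mathrm{tr}\Delta_{22})I+\Delta_{11}$. The terms involving $\Delta_{22}$ that were dropped from (A.12) are $O_P(\eta\sqrt{p/n})=o_P(\nu)$.

Now let $m\to\infty$, so that $\eta=o(\rho)$, and put $\bar t=\rho+\mathrm{tr}M$. Then $\Theta\asymp B+\bar tM$ and $\bar t\eta\lesssim\kappa$. Lemma 1a gives

$$t\asymp\bar t,\qquad\widehat M_{11}\asymp M+I/c,\qquad 0\le\Delta_{11}^2\lesssim\bar t(M+\eta I).$$

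The eigenvalues of the matrix in square brackets are also of order $\bar t$. Hence

$$K^{-1}\Theta-\varepsilon_nI\le A_{11}\le K\Theta+\varepsilon_nI,\qquad\varepsilon_n=O_P(\nu)+o_P(\kappa). \tag{A.13}$$

By (A.5) and Lemma 1b,

$$A_{21}^TA_{21}\le O_P(1)\{\nu B+(p/n)\bar t^{\,2}(M+I/c)+\nu^2I\}\le O_P(\kappa)(\Theta+\kappa I). \tag{A.14}$$

Completing the square, (A.11), (A.13), and (A.14) imply that $A\ge-O_P(\kappa)I$.

*Sufficiency.* Suppose that $\theta/\kappa\to\infty$. Then $A_{11}\gtrsim\Theta$, so $\ell_q(A)\gtrsim\theta$. Let $(\alpha,y)$ be a unit eigenvector of $A$ with eigenvalue $\ell\ge\ell_q(A)$. The eigenvalue equations give

$$(\ell I-A_{22})y=A_{21}\alpha,\qquad \alpha^TA_{11}\alpha=\ell|\alpha|^2-y^T(\ell I-A_{22})y\le\ell.$$

By (A.14), $|y|^2\le4|A_{21}\alpha|^2/\ell^2=O_P(\kappa/\theta)$. Summing over the $q$ leading eigenvectors gives $d^2=O_P(\kappa/\theta)$.

*Necessity.* Suppose that $\theta=O(\kappa)$ along a subsequence. Then Lemma 4 applies with $b=O_P(\kappa)$. By (A.13), its vector $\alpha$ satisfies $\alpha^T\Theta\alpha=O_P(\kappa)$. If $|A_{21}\alpha|\gtrsim\kappa$, the lemma rules out consistency. Along a further subsequence, one of three cases holds.

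*Case 1: $\nu\gtrsim\kappa$.* For DR we have $Ca=a$ and $Ra=0$, so Lemma 3c applies. With (A.12) and polarization, it gives $A_{21}^TA_{21}\gtrsim\nu^2I$. Thus $|A_{21}\alpha|\gtrsim\kappa$.

*Case 2: $\nu=o(\kappa)$ and $1/c+\ell_q(M)\gtrsim p/n$.* Here $\kappa\sim\rho\eta$, so $\alpha^TM\alpha=O_P(\eta)$. By Lemma 1a, $\alpha^T\widehat M_{11}\alpha\le1/2+o_P(1)$. Hence at least one quarter of the squared length of $\alpha$ lies in eigenspaces of $\widehat M_{11}$ with eigenvalues at most $3/4$. Since $u^T\Pi R\Pi u=\widehat M_{11}-\widehat M_{11}^2$,

$$|Rf_2\alpha|^2\gtrsim\rho^2\ell_q(\widehat M_{11})\gtrsim\rho^2(1/c+p/n).$$

By (A.5), $|w^Tf_2\alpha|\gtrsim\rho\eta$. By Lemmas 1b and 3a, the other terms of (A.12) are $O_P(\sqrt{\nu\kappa}+\nu)=o_P(\kappa)$. Again $|A_{21}\alpha|\gtrsim\kappa$.

*Case 3: $\nu=o(\kappa)$ and $1/c+\ell_q(M)=o(p/n)$.* Here $m=o(p)$ and $\kappa\sim\nu^2\to\infty$. Since $G$ is bounded, $\theta\le\|G\|+\rho\,\ell_q(M)=o(\kappa)$. So $\ell_*\le o_P(\kappa)$ by (A.13).

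On the other hand, the ranges of $\Pi$ and $R$ share a subspace of dimension at least $m-q-1\ge q$. By (A.5), $\ell_q(\Delta_{22})\ge\{1-o_P(1)\}p/n$. Lemma 2c now gives

$$\ell_q(A_{22})\ge t\,\ell_q(\Delta_{22})-o_P(\nu^2)\gtrsim\kappa.$$

The second assertion of Lemma 4 rules out consistency. ∎

### Proof of Theorem 3

For SAVE with $q=1$, let $s_k=m|C_ku|^2$. Since $w^TCu=-w^T\Pi u$, Lemma 3a gives, for any $m$,

$$A_{21}=w^Tf+\xi+o_P(\nu),\qquad f=\sum_k(s_k-1)C_ku+(1/c-mr/N)\Pi u. \tag{A.15}$$

In parts a and c, the proof of Theorem 1 shows that $A_{11}$ tends to $G/2+\rho_0M$ and $S-\rho_0M$, respectively, and that the other blocks tend to 0. In part b, (A.11) and (A.14) show that $A_{11}/\rho\to M$, and that the other blocks are $o_P(\rho)$. In all three cases the eigenvalue equations give

$$d=\{1+o_P(1)\}|A_{21}|/A_{11}.$$

For part a, Lemma 1c shows that the coordinates of $\sqrt n(f_1+f_2)$ approach $h_{\rm DR}(U_i,Y_i)$ in empirical $L_2$. The projection $R$ takes residuals from regression on $(1,U)$, so $|R(f_1+f_2)|^2\to\mathrm{rv}(h_{\rm DR})$. Also $\sigma^2/\rho\to1$.

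For part b, $|R(f_1+f_2)|^2/\rho^2\to M-M^2$ and $\sigma^2/\rho^2\to0$.

For part c, (A.15) gives $|Rf|^2\to\mathrm{rv}(h_{\rm SAVE})$ in the same way, and $\sigma^2/\rho\to1-M>0$.

Lemma 3c completes the proof in each case. ∎

### Proof of Theorem 4

Condition (C) holds in model (1), because $\mu$ and $V$ depend on $\lambda$ only through scalar factors. Also $\theta=4\lambda^2+\rho\lambda$.

*Sufficiency.* For DR with $c\asymp\sqrt p$, we have $m\to\infty$ and

$$\kappa/\rho=m^{-1/2}+\eta\asymp p/n+p^{1/4}n^{-1/2}.$$

Under (2) this is $o(\lambda)$, so Theorem 2 applies.

For SAVE with $m\to\infty$ and $\rho=o(\lambda^2)$, Jensen's inequality and Lemma 1a give $\widehat S_{11}\ge\widehat M_{11}^2\gtrsim\lambda^2$. Lemma 2b, (A.1), and (A.4) give $\|\widehat S_{22}\|=O_P(\rho)=o_P(\widehat S_{11})$. Since $\widehat S\ge0$, we also have $|\widehat S_{21}|=o_P(\widehat S_{11})$. Consistency follows.

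*Preliminaries for necessity.* Condition (3) implies (2). So it suffices to consider subsequences along which

$$\lambda^2=O(p/n),$$

and along which $m$ is either constant or divergent. For $q=1$, Lemma 4 may be applied with $b=|A_{11}|+\|A_{22}\|+|A_{21}|$. It shows that consistency fails whenever

$$|A_{11}|+\|A_{22}\|=O_P(\kappa)\quad\text{and}\quad|A_{21}|\gtrsim\kappa. \tag{A.16}$$

We next evaluate $A_{11}$ for SAVE. Since $m^{-1}\sum_ks_k=c'/c-\Delta_{11}$, Lemma 2a gives

$$A_{11}=\Big\{\frac1m\sum_k(s_k-c'/c)^2-\frac{2c'}{c^2}\Big\}-\frac{r-2}c\Delta_{11}+O_P(\nu).$$

Let $\mathbf U$ and $\mathbf Y$ be the data vectors, and put $s_k^0=|C_k\mathbf U|^2/c$ and $\delta_k=\lambda|C_k\mathbf Y|^2/c$. Given $\mathbf Y$, we have $\mathbf U\sim N(\sqrt\lambda\,\mathbf Y,(1-\lambda)I)$. So the $s_k^0$ are conditionally independent, with means $(1-\lambda)c'/c+\delta_k$ and variances

$$2c'(1-\lambda)^2/c^2+4(1-\lambda)\delta_k/c.$$

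Their fourth central moments are at most a constant times their squared variances. Also $m^{-1}\sum_k\delta_k^j=O_P(\lambda^j)$ for each fixed $j$. Thus $m^{-1}\sum_k(s_k^0-c'/c)^2$ has conditional mean $2c'/c^2+O_P(\lambda^2+\lambda/c)$ and conditional variance $O_P(\lambda^2/n+m/n^2)$.

The $s_k$ differ from the $s_k^0$ by a common factor $1+O_P(n^{-1/2})$. Therefore the term in braces is $O_P(\lambda^2+\lambda/c+\sqrt m/n)$. Using $\lambda^2\lesssim\nu$, $1/c=\rho/p$, and Lemmas 1a and 2b, we obtain for SAVE

$$A_{11}=-\{1+o(1)\}\rho\Delta_{11}+O_P(\nu)+o_P(\rho\lambda),\qquad\|A_{22}\|=O_P(\kappa)+o_P(\rho\lambda). \tag{A.17}$$

*Constant $m$, both methods.* Here $\kappa\asymp\nu\asymp\rho\asymp p/n$. Lemma 1a, with (A.11) or (A.17), gives the first half of (A.16). It also gives $|\Pi u|\to0$ and $|C_ku|^2\to1/m$. Hence $|RCu|\to0$ and $\sum_k|RC_ku|^2\to1-1/m$. By Lemma 3b and 3c, $|A_{21}|\gtrsim\nu$. So neither method is consistent.

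*Divergent $m$, DR.* Since $\lambda^2\lesssim\kappa$, Theorem 2 shows that consistency requires $\kappa/\rho=o(\lambda)$. But

$$\kappa/\rho=p/n+m^{-1/2}+\sqrt{pm}/n\ge p/n+2p^{1/4}n^{-1/2}.$$

This gives (2).

*Divergent $m$, SAVE.* We show that SAVE is not consistent. By equivariance, the distribution of its error does not depend on the true direction. In model (1), when $n\lambda=O(p)$, the minimax value of $Ed^2$ over directions is bounded away from 0. This is the Fano bound for the linear model in Lin et al. (2021). We may therefore assume that $n\lambda/p\to\infty$, and pass to one of two cases.

Suppose first that $\rho\lambda/\kappa\to\infty$. By Lemma 1a and (A.17), $A_{11}\le-\rho\lambda/3$ and $\|A_{22}\|=o_P(\rho\lambda)$. Let $(\alpha,y)$ be the leading unit eigenvector of $A$, with eigenvalue $\ell>A_{11}$. Then

$$(\ell-A_{11})\alpha^2=y^T(\ell I-A_{22})y\le(\ell-A_{11})|y|^2,$$

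so $d^2\ge1/2$.

Suppose instead that $\rho\lambda=O(\kappa)$. Then (A.17) gives the first half of (A.16). Since $|Cu|^2\ge1/2-o_P(1)$, Lemma 3c and (A.15) give

$$|A_{21}|^2\gtrsim\nu^2+(p/n)|Rf|^2.$$

This proves (A.16) if $\nu\gtrsim\kappa$. Otherwise we may assume that $\nu=o(\kappa)$. Because $\nu^2=\rho p/n=o(\rho\lambda)=o(\kappa)$, we then have $\kappa\sim\rho\sqrt{pm}/n$ and $\rho/c\to\infty$.

The first sum in (A.15) has length $O_P(1)$, whereas $|R\Pi u|^2=\widehat M_{11}(1-\widehat M_{11})\gtrsim1/c$. Thus $|Rf|\gtrsim\rho/\sqrt c$, and so $|A_{21}|\gtrsim\rho\sqrt{pm}/n\asymp\kappa$. This proves (A.16) and completes the proof. ∎
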